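# Sharp bounds on zigzagging for deterministic first-order methods in bound-constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how often a deterministic first-order method must change its active set if it is to make the reduced gradient small at a given dimension-independent rate. The gradient is assumed to be Lipschitz continuous. Suppose that the complexity has the optimal order, $O(\varepsilon^{-1/2})$ for convex or $O(\varepsilon^{-2})$ for nonconvex problems. Then, in the worst case, the activity of a single bound changes at least $(2-o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ times before accuracy $\varepsilon$ is reached. If the exponent of the complexity is multiplied by $q>1$ (with $q<2$ in the convex case), $\log\log(1/\varepsilon)/\log q-O(1)$ changes are still needed. The hard problems have high dimension, one bound, and only nondegenerate stationary points.

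Matching methods are then given for arbitrary boxes, with changes counted between accepted iterates. Thus the constant 2 is exact, and the second bound is exact up to an additive constant. Finally, on convex problems, the best complexity of a method that visits no face more than $V$ times is shown to be of order $1/(\varepsilon\sqrt V)$ as $\varepsilon\to0$.

**Contents**

1. Introduction
2. Complexity and zigzagging
3. Alternating functions
4. Hard problems – convex case
5. Hard problems – nonconvex case
6. Lower bounds for zigzagging
7. Some auxiliary results
8. A method with least zigzagging
9. Boundedly many visits to a face

## 1 Introduction

We study what a first-order method can guarantee for the problem

$$\min\ f(x)\quad\text{s.t.}\quad x\in\mathbb R^n,\quad \underline x\le x\le\overline x, \tag{1}$$

where $f$ has a Lipschitz continuous gradient and bounds may be infinite. A method zigzags if it keeps fixing and freeing the same variables. This has long been recognized as a cause of poor performance; see Wolfe [22].

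Neumaier & Azmi [19] prove two properties of their active set scheme BOPT. If the iterates are bounded, the reduced gradient takes arbitrarily small values. If they converge to a nondegenerate stationary point, the active set changes only finitely often. They stress that a small reduced gradient is a stronger requirement than a small projected gradient step. We ask how far their two conclusions can be strengthened together: if the reduced gradient has to decrease at a given rate, how few changes of the active set can be guaranteed?

Finite identification under nondegeneracy goes back to Bertsekas [3], Calamai & Moré [7], and Burke & Moré [6]. Hager & Zhang [14] treat degenerate minimizers under a second order condition. Nutini et al. [20] and Bomze et al. [4] bound the identification time of particular methods in terms of the smallest multiplier. Brilli et al. [5] combine finite identification with a complexity bound. Disser & Mosis [11] prove an exponential lower bound for the classical active set method, valid for every pivot rule. Closest to our question are Bareilles & Iutzeler [2], who observe that acceleration can make the proximal gradient method leave a manifold it has already identified. All these results concern given algorithms or convergent sequences. We know of no published lower bound on the number of activity changes that applies to every method of a given complexity.

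Put $\lambda:=\log(1/\varepsilon)$, and let $p=\frac12$ for convex and $p=2$ for nonconvex problems. The optimal dimension-independent complexity has the order $\varepsilon^{-p}$. For deterministic methods, Theorems 6.1 and 8.2 give the following answer.

| Number of evaluations | Least worst-case number of activity changes |
|---|---|
| $O(\varepsilon^{-p})$ | $(2+o(1))\,\lambda/\log\lambda$ |
| $O((\lambda^s/\varepsilon)^p)$, $s>0$ | $\big(\frac2{1+2s}+o(1)\big)\,\lambda/\log\lambda$ |
| $O(\varepsilon^{-pq})$, $q>1$ ($q<2$ if convex) | $\log\lambda/\log q+O(1)$ |

The convex borderline case $q=2$ is treated in Theorems 9.1 and 9.3. If no face may be visited more than $V$ times, the best complexity for $\varepsilon\to0$ is $1/(\varepsilon\sqrt V)$, up to an absolute factor.

The lower bounds hold for problems with a single bound, so the changes counted really are zigzags. They remain valid when a whole line search along a bent search path costs only one evaluation. All stationary points of the hard problems are nondegenerate, as in [19]. However, the dimension grows and the multiplier shrinks as $\varepsilon\to0$. The upper bounds hold for all boxes. They count changes between accepted iterates and not between trial points, and their purpose is to prove the lower bounds sharp.

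The hard problems (Sections 3–5) consist of $J$ blocks of increasing difficulty. As long as a block is unsolved, it exerts a force on the bounded variable, and the forces alternate in sign. Each block uses a fraction $1/J$ of the available squared distance or function decrease. At the optimal rate, the accuracies at which successive blocks matter therefore differ by a factor of order $\sqrt J$. The relation $J^{J/2}\approx1/\varepsilon$ explains the constant 2. A square summability property (Section 7) lets a method gain the same factor on every problem.

Several ingredients are known. The adaptive rotation comes from Nemirovsky & Yudin [17], the smoothing of a maximum of affine functions from Guzmán & Nemirovski [13], and the nonconvex chain is a variant of that of Carmon et al. [8]. Switching on a sparse time grid is familiar from bandit problems, where counts of similar orders occur (Cesa-Bianchi et al. [9], Gao et al. [12]). What is new here is the coupling of the blocks through one bound and the resulting exact counts.

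## 2 Complexity and zigzagging

All norms are Euclidean, logarithms are natural, and $a_+:=\max(a,0)$. We write $g(x)$ for the gradient of $f$ and $\pi[x]$ for the projection of $x$ to the box. A **face** is the set of all feasible points having a given set of active bounds. Thus the faces partition the box. The **reduced gradient** at a feasible point has the components

$$g_{\rm red}(x)_i:=\begin{cases}0&\text{if }\underline x_i=x_i=\overline x_i,\\ \min(0,g_i(x))&\text{if }\underline x_i=x_i<\overline x_i,\\ \max(0,g_i(x))&\text{if }\underline x_i<x_i=\overline x_i,\\ g_i(x)&\text{otherwise.}\end{cases}$$

Its norm is the distance of $-g(x)$ from the normal cone of the box at $x$. By definition,

$$\|g_{\rm red}(x)-g_{\rm red}(x')\|\le\|g(x)-g(x')\|\quad\text{if $x,x'$ lie in the same face.} \tag{2}$$

A feasible point is **$\varepsilon$-stationary** if $\|g_{\rm red}(x)\|\le\varepsilon$, and **stationary** if $g_{\rm red}(x)=0$. A stationary point is **nondegenerate** if $g_i(x)\neq0$ for all active indices $i$.

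A **problem** consists of a dimension $n$, a box, a feasible starting point $x^0$, and a function $f:\mathbb R^n\to\mathbb R$ whose gradient has Lipschitz constant at most 1. We consider two classes of problems, each with its exponent $p$.

- In the **convex class**, $f$ is convex and (1) has a solution $\widehat x$ with $\|\widehat x-x^0\|\le1$. Here $p:=\frac12$.
- In the **nonconvex class**, we assume only that $f(x^0)-f(x)\le1$ for all feasible $x$. Here $p:=2$.

Other constants are reduced to these by scaling. The order $\varepsilon^{-p}$ cannot be improved even without bounds (Nemirovsky [16], Carmon et al. [8]).

In the convex class we write $e(x):=f(x)-f(\widehat x)$. The standard inequality for smooth convex functions and the optimality of $\widehat x$ give

$$\tfrac12\|g(x)-g(\widehat x)\|^2\le e(x)-g(\widehat x)^T(x-\widehat x)\le e(x)\quad\text{for feasible }x. \tag{3}$$

A **method** is given the box and $x^0$, and evaluates $f$ and $g$ at **trial points** $z^1=x^0,z^2,\ldots\in\mathbb R^n$. After evaluating a feasible trial point, it may accept this point as its next **iterate**. The iterates are $x^0,x^1,\ldots$. All decisions are deterministic functions of the information obtained so far. We do not restrict storage or arithmetic and do not require descent. A method that stops is regarded as repeating its last trial point.

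Fix a method and one of the two classes. The **complexity** $N(\varepsilon)$ is the least $k$ such that, for every problem in the class, one of $z^1,\ldots,z^k$ is an $\varepsilon$-stationary iterate. An **activity change** is a pair $x^\ell,x^{\ell+1}$ of iterates in different faces. We write $Z(\varepsilon)$ for the supremum, over the class, of the number of activity changes up to the first $\varepsilon$-stationary iterate. A **visit** to a face is a maximal run of consecutive iterates in that face.

It is essential that accuracy is measured by the reduced gradient. The traditional measure $\|\pi[x-g(x)]-x\|$ is Lipschitz continuous in $x$. With that measure, every iterate may be moved slightly into the relative interior of the box, and one activity change suffices.

## 3 Alternating functions

In Sections 3–5 the variables are $(t,y)$, where $t\in\mathbb R$ and $y$ consists of blocks $y_1,\ldots,y_J$ with entries $y_{ji}$. The only constraint is $t\ge0$, and the starting point is zero.

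Let $\varepsilon_1>\dots>\varepsilon_J>0$ and positive integers $k_1,\ldots,k_J$ be given, and let the block $y_j$ have at least $k_j$ entries. We call a differentiable function $h(t,y)$ **alternating** if it has the following two properties.

**(A1)** Let $l\ge1$. At every point with $y_{ji}=0$ for all $j$ and all $i\ge l$, we have $\partial h/\partial y_{ji}=0$ for all $j$ and all $i>l$.

**(A2)** Let $1\le j\le J$. At every $\varepsilon_j$-stationary point with $y_{ji}=0$ for all $i\ge k_j$, we have $t=0$ if $j$ is odd and $t>0$ if $j$ is even.

**3.1 Proposition.** *Let a method have complexity $N$ on one of the two classes. Suppose that $h$ defines a problem of this class and is alternating with $k_j=N(\varepsilon_j)$. Then the class contains a problem with the single bound $t\ge0$ on which the first $\varepsilon_j$-stationary iterate has $t=0$ for odd $j$ and $t>0$ for even $j$. In particular,*

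$$Z(\varepsilon)\ge J-1\quad\text{for }\varepsilon\le\varepsilon_J. \tag{4}$$

*If all stationary points of $h$ are nondegenerate, so are those of the new problem.*

*Proof.* Let $D$ be the length of $y$ and $K$ the largest block length. We construct

$$f(t,v):=h(t,U^Tv),\qquad v\in\mathbb R^{D+K},$$

where $U$ has $D$ orthonormal columns $u_{ji}$. Every such $f$ defines a problem of the same class. At corresponding points, $f$ and $h$ have the same derivative with respect to $t$ and reduced gradients of the same norm. This proves the last assertion.

For $l=1,\ldots,K$, let the method name its trial point $z^l=(t_l,v^l)$. Then choose the columns $u_{jl}$, for all blocks having an $l$th entry, orthonormal and orthogonal to $v^1,\ldots,v^l$ and to all earlier columns. The dimension is large enough for this.

Whatever the later choices are, $y=U^Tv^l$ satisfies $y_{ji}=0$ for $i\ge l$. By (A1), $f(z^l)$ and $g(z^l)$ depend only on columns already chosen, and can be returned to the method. Hence $z^1,\ldots,z^K$ are the first trial points of the method on the final function $f$.

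The first $\varepsilon_j$-stationary iterate is some $z^l$ with $l\le k_j$, so (A2) applies to it. These iterates occur in the order $j=1,\ldots,J$, and successive ones lie in different faces. This gives (4). □

Along a bent search path $\pi[x+\alpha d]$, the component $v$ stays in the span of two vectors. Take $v\in\mathbb R^{D+2K}$ and choose the $u_{jl}$ orthogonal to these vectors for the first $l$ paths. The same proof then determines $f$ and $g$ on the whole $l$th path. Therefore all our lower bounds remain true when $N$ counts line searches along such paths, however many evaluations each of them uses.

The next two sections construct alternating functions under the common assumption that there are **weights** $r_j>0$ with

$$\sum_{j=1}^Jr_j^2\le1,\qquad \varepsilon_{j+1}\le\min\Big(\frac{\varepsilon_j}9,\ \frac{r_j}{200\,k_j^{1/p}}\Big)\quad\text{for }j<J. \tag{5}$$

We put $\sigma_j:=(-1)^{j+1}$ and $\mu:=\varepsilon_J/2$. Then

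$$\sum_{i>j}\varepsilon_i\le\frac{\varepsilon_j}8,\qquad 0<\mu\le\frac{\varepsilon_j}2\qquad\text{for all }j. \tag{6}$$

## 4 Hard problems – convex case

A solved block must not be able to cancel the force of a later one. We therefore give each block two hinge terms. The second exerts the force. The first produces a large gradient before the second can act against a later block.

**4.1 Theorem.** *Suppose that (5) holds with $p=\frac12$, and that*

$$\varepsilon_jk_j\le r_j/8\quad\text{for all }j. \tag{7}$$

*Then some alternating function defines a problem of the convex class with only nondegenerate stationary points.*

*Proof.* Let $y_j$ have $k_j$ entries, and put

$$\gamma_j:=\frac{r_j}{4k_j^{3/2}},\qquad c_j:=\gamma_j^2k_j=\frac{r_j^2}{16k_j^2},\qquad m_j(y_j):=\gamma_j\max_{1\le i\le k_j}\big(y_{ji}+2\gamma_j(2k_j+1-i)\big).$$

By (7) and (5),

$$2\varepsilon_j^2<c_j\quad\text{for all }j,\qquad \varepsilon_{j+1}<\gamma_j/\sqrt{k_j}\quad\text{for }j<J. \tag{8}$$

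Define the convex piecewise linear function

$$P(t,y):=\mu t+\sum_{j=1}^J\Big(m_j(y_j)_++\big(m_j(y_j)-c_j+2\sigma_j\varepsilon_jt\big)_+\Big)$$

and its Moreau envelope

$$h(x):=\min_{x'}\big(P(x')+\tfrac12\|x'-x\|^2\big),$$

where $x'$ is unconstrained. As is well known, $h$ is convex and its gradient has Lipschitz constant at most 1. Moreover, $g=\nabla h(x)$ is the unique vector with $g\in\partial P(x-g)$.

Write $x=(t,y)$, $x-g=(t',y')$, and $g=(g_t,g_1,\ldots,g_J)$. The subdifferential calculus gives

$$g_t=\mu+2\sum_j\sigma_j\varepsilon_j\beta_j,\qquad g_j=(\alpha_j+\beta_j)\gamma_j\xi_j. \tag{9}$$

Here $\xi_j$ is a probability vector supported on the indices attaining the maximum in $m_j(y_j')$. The numbers $\alpha_j,\beta_j\in[0,1]$ belong to the first and second hinge of block $j$. Each equals 1 if the argument of its hinge at $(t',y')$ is positive, and 0 if that argument is negative. In particular,

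$$y_{ji}-2\gamma_j\le y'_{ji}\le y_{ji}. \tag{10}$$

*The solution.* Put $\widehat y_{ji}:=-4\gamma_jk_j$ and $\widehat x:=(0,\widehat y)$. Then $m_j(\widehat y_j)=0$ and $\|\widehat x\|^2=\sum r_j^2\le1$. At $(-\mu,\widehat y)$, all second hinges have negative arguments by (6) and (8). Hence $(\mu,0)\in\partial P(-\mu,\widehat y)$, which means $\nabla h(\widehat x)=(\mu,0)$. Thus $\widehat x$ is a nondegenerate solution. By (3), all solutions have this gradient, so all stationary points are nondegenerate.

*Property (A1).* Let $y_{ji}=0$ for all $i\ge l$, and suppose that $g_{ji}>0$ for some $i>l$. Then $y'_{ji}<0$, and (10) gives

$$y'_{ji}+2\gamma_j(2k_j+1-i)<2\gamma_j(2k_j-l)\le y'_{jl}+2\gamma_j(2k_j+1-l).$$

So $i$ does not attain the maximum in $m_j(y'_j)$, which contradicts (9).

*Property (A2).* Let $(t,y)$ be $\varepsilon_j$-stationary with $y_{jk_j}=0$. Using the index $k_j$ in the maximum, we find from (10) that

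$$m_j(y_j')\ge2c_j. \tag{11}$$

For the earlier blocks we have

$$m_i(y_i')\le0\quad\text{for }i<j. \tag{12}$$

Indeed, otherwise $\alpha_i=1$, and (9) and (8) give $\|g_i\|\ge\gamma_i/\sqrt{k_i}>\varepsilon_j$.

Suppose that (A2) fails. If $j$ is odd, then $t>0$ and $|g_t|\le\varepsilon_j$. If $j$ is even, then $t=0$ and $g_t\ge-\varepsilon_j$. Since $t'=t-g_t$, in both cases

$$\sigma_jg_t\le\varepsilon_j,\qquad\sigma_jt'\ge-\varepsilon_j. \tag{13}$$

By (11) and (13), the second hinge of block $j$ has an argument of at least $c_j-2\varepsilon_j^2>0$. Hence $\beta_j=1$. If $i<j$ and $\sigma_i=-\sigma_j$, then by (12) and (13) the second hinge of block $i$ has an argument of at most $-c_i+2\varepsilon_i\varepsilon_j<0$. Hence $\beta_i=0$. The remaining earlier blocks contribute nonnegative terms to $\sigma_jg_t$. Now (9) and (6) give

$$\sigma_jg_t\ge2\varepsilon_j-\mu-2\sum_{i>j}\varepsilon_i\ge\tfrac54\varepsilon_j,$$

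which contradicts (13). □

## 5 Hard problems – nonconvex case

By (3), convexity limits the size of a force that later disappears. This is the reason for (7). Without convexity, a force can persist for arbitrarily many evaluations.

Let $\Psi(u):=3u^2-2u^3$ for $0\le u\le1$, with $\Psi(u):=0$ for $u\le0$ and $\Psi(u):=1$ for $u\ge1$. Then $0\le\Psi'\le\frac32$, and $\Psi'$ has Lipschitz constant 6. The function $\Phi(u):=4\Psi((u+2)/4)$ satisfies $0\le\Phi\le4$, $0\le\Phi'\le\frac32$, and $\Phi'\ge1$ on $[-1,1]$. For $u\in\mathbb R^T$ we define

$$Q_T(u):=\sum_{i=1}^T\Big(\tfrac12\min(u_i,0)^2-\Psi(u_{i-1})\Phi(u_i)\Big),\qquad u_0:=1.$$

This is a one-sided version of the chain in Carmon et al. [8].

**5.1 Proposition.**

*(i) $Q_T(0)-\inf Q_T\le4T$, and $\nabla Q_T$ has Lipschitz constant at most 50.*

*(ii) If $u_{i-1}=u_i=0$, then $\partial Q_T/\partial u_i=0$.*

*(iii) If $i$ is the first index with $u_i<1$, then $\partial Q_T/\partial u_i\le-1$.*

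*Proof.* We have $Q_T(0)\le0$, $Q_T\ge-4T$, and

$$\frac{\partial Q_T}{\partial u_i}=\min(u_i,0)-\Psi(u_{i-1})\Phi'(u_i)-\Psi'(u_i)\Phi(u_{i+1}),$$

where the last term is absent for $i=T$. The gradient is continuous and piecewise smooth. Its Jacobian is symmetric, with absolute row sums at most $1+\frac32+24+2\cdot\frac94<50$. This proves (i), and (ii) is read off from the formula.

In (iii), all three terms are nonpositive and $\Psi(u_{i-1})=1$. The first term is at most $-1$ if $u_i\le-1$, and the second is at most $-1$ otherwise. □

**5.2 Theorem.** *Suppose that (5) holds with $p=2$, and that*

$$\sum_{j=1}^J\varepsilon_j/r_j^2\le10^{-4}. \tag{14}$$

*Then some alternating function defines a problem of the nonconvex class with only nondegenerate stationary points.*

*Proof.* Let $y_j$ have $2k_j$ entries, and put

$$\delta_j:=\frac{r_j}{\sqrt{k_j}},\qquad b_j(y_j):=\frac1{2k_j}\sum_{i=1}^{2k_j}\big(1-\Psi(y_{ji}/\delta_j)\big)\in[0,1].$$

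Thus $b_j$ measures the unsolved fraction of block $j$. Define

$$h(t,y):=\frac{t^2}4+\mu t+\sum_j\frac{\delta_j^2}{100}\,Q_{2k_j}(y_j/\delta_j)+8\sin t\sum_j\sigma_j\varepsilon_jb_j(y_j). \tag{15}$$

*Membership in the class.* Without the last sum, (15) is a sum of functions of disjoint groups of variables, and its gradient has Lipschitz constant at most $\frac12$. We have

$$\Big|\frac{\partial b_j}{\partial y_{ji}}\Big|\le\frac3{4k_j\delta_j}=\frac{3\delta_j}{4r_j^2},\qquad\|\nabla b_j\|\le\frac2{r_j}, \tag{16}$$

and $\nabla b_j$ has Lipschitz constant at most $3/r_j^2$. By the product rule, the gradient of $b_j(y_j)\sin t$ has Lipschitz constant at most $1+4/r_j+3/r_j^2\le8/r_j^2$. By (14), the last sum therefore adds at most $64\cdot10^{-4}$ to the Lipschitz constant. Moreover, for $t\ge0$,

$$h(0,0)-h(t,y)\le\sum_j\frac{8k_j\delta_j^2}{100}+8\sum_j\varepsilon_j<1.$$

*Property (A1).* This follows from Proposition 5.1(ii) and $\Psi'(0)=0$.

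*Stationary points.* If $b_j>0$, there is a first index $i$ with $y_{ji}<\delta_j$. For this index, Proposition 5.1(iii), (16), and (14) give

$$\frac{\partial h}{\partial y_{ji}}\le-\delta_j\Big(\frac1{100}-\frac{6\varepsilon_j}{r_j^2}\Big)<-\frac{\delta_j}{200}. \tag{17}$$

Hence all $b_j$ vanish at a stationary point, and there $\partial h/\partial t=t/2+\mu>0$. So $t=0$, and the point is nondegenerate. One such point is given by $t=0$, $y_{ji}=2\delta_j$.

*Property (A2).* Let $(t,y)$ be $\varepsilon_j$-stationary with $y_{ji}=0$ for $i\ge k_j$. Then $b_j\ge\frac12$. For each earlier block $i<j$, (5) gives $\varepsilon_j\le\delta_i/200$, so $b_i=0$ by (17). Therefore

$$\frac{\partial h}{\partial t}=\frac t2+\mu+S\cos t,\qquad S:=8\sum_{i\ge j}\sigma_i\varepsilon_ib_i,$$

and (6) implies $3\varepsilon_j\le\sigma_jS\le9\varepsilon_j$.

Let $j$ be odd. For $0<t\le1$ the derivative is at least $3\varepsilon_j\cos1>\varepsilon_j$. For $t>1$ it is at least $\frac12-9\varepsilon_j>\varepsilon_j$. Hence $t=0$.

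Let $j$ be even. At $t=0$ the derivative is at most $\mu-3\varepsilon_j<-\varepsilon_j$. Hence $t>0$. □

## 6 Lower bounds for zigzagging

It remains to choose the accuracies and the weights. Recall that $\lambda=\log(1/\varepsilon)$. Asymptotic statements refer to $\varepsilon\to0$, and their constants may depend on the method.

**6.1 Theorem.** *Consider any method on the convex or the nonconvex class.*

*(i) If $s\ge0$ and $N(\varepsilon)=O((\lambda^s/\varepsilon)^p)$, then*

$$Z(\varepsilon)\ge\Big(\frac2{1+2s}-o(1)\Big)\frac\lambda{\log\lambda}.$$

*(ii) Let $q>1$, and in the convex case $q<2$. If $N(\varepsilon)=O(\varepsilon^{-pq})$, then*

$$Z(\varepsilon)\ge\frac{\log\lambda}{\log q}-O(1).$$

*Both statements remain true when $N$ and $Z$ refer only to problems with a single bound and only nondegenerate stationary points.*

*Proof.* We take $k_j:=N(\varepsilon_j)$ and verify the hypotheses of Theorem 4.1 or 5.2. Proposition 3.1 then applies. Its proof uses the complexity bound only on the problem it constructs, which gives the last assertion.

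(i) There are $C\ge1$ and $\delta_0>0$ such that $N(\delta)\le(C\lambda^s/\delta)^p$ whenever $\varepsilon\le\delta\le\delta_0$. For small $\varepsilon$, put

$$\rho:=200\,C\lambda^{s+1/2},\qquad J:=\Big\lfloor\frac\lambda{\log\rho}\Big\rfloor-2,\qquad\varepsilon_j:=\rho^{-j-2},\qquad r_j:=\lambda^{-1/2}.$$

Then $\varepsilon\le\varepsilon_j\le\delta_0$, $J\le\lambda$, $\rho\ge200$, and

$$\frac{r_j}{200\,k_j^{1/p}}\ge\frac{\varepsilon_j}\rho=\varepsilon_{j+1}.$$

Thus (5) holds. In the convex case,

$$\varepsilon_jk_j\le(C\lambda^s\varepsilon_j)^{1/2}\le\rho^{-1}\le r_j/8,$$

which is (7). In the nonconvex case, $\sum\varepsilon_j/r_j^2\le2\lambda\rho^{-3}\le10^{-4}$, which is (14). Hence $Z(\varepsilon)\ge J-1$. The claim follows from $\log\rho=(s+\frac12)\log\lambda+O(1)$.

(ii) There is a $C\ge1$ with $N(\delta)\le(C\delta^{-q})^p$ for all small $\delta$. Fix a small $\varepsilon_1$ and put

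$$r_j:=2^{-j},\qquad\varepsilon_{j+1}:=\frac{2^{-j}\varepsilon_j^q}{200\,C}\qquad(j=1,2,\ldots).$$

Then (5) holds for every $J$, and $\varepsilon_j\le\varepsilon_1^{\,q^{j-1}}$. Because of this doubly exponential decay, a sufficiently small $\varepsilon_1$ ensures $\sum_j4^j\varepsilon_j\le10^{-4}$, which gives (14). In the convex case we have $q<2$, so it also ensures $\sqrt C\,\varepsilon_j^{1-q/2}\le2^{-j}/8$ for all $j$, which gives (7).

The numbers $\lambda_j:=\log(1/\varepsilon_j)$ satisfy

$$\frac{\lambda_{j+1}}{q^{j+1}}=\frac{\lambda_j}{q^j}+\frac{j\log2+\log(200\,C)}{q^{j+1}}.$$

The increments are summable, so $\lambda_j\le C'q^j$ for some constant $C'$. For $J:=\lfloor\log(\lambda/C')/\log q\rfloor$ we get $\varepsilon_J\ge\varepsilon$, and hence $Z(\varepsilon)\ge J-1$. □

## 7 Some auxiliary results

For the matching upper bounds we need points that achieve the optimal rate, and that beat it at most time scales. We obtain them from known methods.

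**7.1 Proposition.** *For feasible $x$, the **gradient projection step** $x^+:=\pi[x-g(x)]$ satisfies*

$$\|g_{\rm red}(x^+)\|^2\le8\big(f(x)-f(x^+)\big). \tag{18}$$

*In the convex class, also $\|x^+-\widehat x\|\le\|x-\widehat x\|$.*

*Proof.* The vector $x-g(x)-x^+$ lies in the normal cone at $x^+$. Hence

$$\|g_{\rm red}(x^+)\|\le\|g(x^+)-g(x)+x-x^+\|\le2\|x^+-x\|$$

and $g(x)^T(x^+-x)\le-\|x^+-x\|^2$. The latter gives $f(x)-f(x^+)\ge\frac12\|x^+-x\|^2$, and (18) follows. For convex $f$, the maps $x\mapsto x-g(x)$ and $\pi$ are nonexpansive, and their composition fixes $\widehat x$. □

Next, consider a problem of the convex class and a nonempty closed convex subset $X$ of its box, with projection $\pi_X$. The **accelerated sequence** on $X$ (cf. Auslender & Teboulle [1]) starts with $u^0=v^0=\pi_X[x^0]$ and continues with $\theta_k:=3/(k+3)$ and

$$z:=(1-\theta_k)u^k+\theta_kv^k,\qquad v^{k+1}:=\pi_X[v^k-g(z)/\theta_k],\qquad u^{k+1}:=(1-\theta_k)u^k+\theta_kv^{k+1}.$$

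We write $a_X^i$ for a point of least function value among the $u^k$ with $2^i\le k<2^{i+1}$. It can be computed with $O(2^i)$ evaluations. If $X$ is the whole box, we write $a^i$. The following estimate is a version of the summability results of Chambolle & Dossal [10] and Su et al. [21].

**7.2 Proposition.** *For all $x\in X$ and $m\ge1$,*

$$\sum_{i=0}^{m-1}4^ie(a_X^i)\le\tfrac92\|x-x^0\|^2+9\cdot4^me(x). \tag{19}$$

*Moreover,*

$$\sum_{i=0}^\infty4^ie(a^i)\le\tfrac92,\qquad\|a^i-\widehat x\|\le1. \tag{20}$$

*Proof.* Let $L$ be the linearization of $f$ at $z$, so that $L\le f$. Since $u^{k+1}-z=\theta_k(v^{k+1}-v^k)$,

$$f(u^{k+1})\le(1-\theta_k)L(u^k)+\theta_k\Big(L(v^{k+1})+\frac{\theta_k}2\|v^{k+1}-v^k\|^2\Big).$$

The point $v^{k+1}$ minimizes the strongly convex function $L+\frac{\theta_k}2\|\cdot-v^k\|^2$ on $X$. Hence the last bracket is at most

$$f(x)+\frac{\theta_k}2\big(\|x-v^k\|^2-\|x-v^{k+1}\|^2\big).$$

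With $d_k:=e(u^k)-e(x)$ we obtain

$$(k+3)^2d_{k+1}-k(k+3)d_k\le\tfrac92\big(\|x-v^k\|^2-\|x-v^{k+1}\|^2\big).$$

Summation over $k=0,\ldots,K-1$ gives

$$\sum_{k=1}^{K-1}(k+4)d_k+(K+2)^2d_K+\tfrac92\|x-v^K\|^2\le\tfrac92\|x-v^0\|^2\le\tfrac92\|x-x^0\|^2. \tag{21}$$

The coefficient of $d_k$ is at least $k$, and these coefficients sum to $\frac32K(K+5)\le9K^2$. Since $e(u^k)\ge0$,

$$\sum_{k=1}^Kk\,e(u^k)\le\tfrac92\|x-x^0\|^2+9K^2e(x).$$

For $K=2^m$ this implies (19). If $X$ is the whole box, the choice $x=\widehat x$ gives the first part of (20). In this case all $d_k\ge0$, so (21) also shows $\|v^K-\widehat x\|\le1$. Each $u^k$ is a convex combination of $v^0,\ldots,v^k$, which proves the second part. □

We also use the method FISTA-G of Lee et al. [15, Theorem 1]. Applied to the sum of $f$ and the indicator function of the box, their result says the following. *There is an absolute constant $C_0$ such that, for every problem of the convex class, every feasible $x$, and every integer $K\ge1$, FISTA-G started at $x$ finds with $O(K)$ gradient evaluations a feasible $w$ with*

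$$\|g_{\rm red}(w)\|^2\le C_0\,e(x)/K^2. \tag{22}$$

**7.3 Proposition.** *For each class there are absolute constants $A,B>0$ and a procedure that evaluates, in this order, feasible **candidates** $w^0,w^1,\ldots$, such that $w^i$ is among its first $A2^i$ trial points and*

$$\sum_{i=0}^\infty\big(2^{i/p}\|g_{\rm red}(w^i)\|\big)^2\le B^2. \tag{23}$$

*Proof.* In the nonconvex class, take gradient projection steps from $x^0$. Among the results of the steps $2^i,\ldots,2^{i+1}-1$, let $w^i$ have the least reduced gradient norm, and evaluate it once more. Summing (18) gives $\sum_i2^i\|g_{\rm red}(w^i)\|^2\le8$.

In the convex class, let $w^i$ be the result of FISTA-G started at $a^i$ with $K=2^i$. By (22) and (20),

$$\sum_i16^i\|g_{\rm red}(w^i)\|^2\le C_0\sum_i4^ie(a^i)\le\tfrac92C_0.$$

In both cases, $w^0,\ldots,w^i$ together cost $O(2^i)$ evaluations. □

## 8 A method with least zigzagging

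The following method keeps its iterate for as long as the required rate allows.

**8.1 Algorithm. Delayed acceptance (DA)**

**Purpose:** Reduces $\|g_{\rm red}\|$ at a prescribed rate with few activity changes
**Input:** $x^0$ (starting point), a procedure as in Proposition 7.3
**Parameters:** thresholds $\tau_i\ge B2^{-i/p}$

```
x = x^0;
for i = 0, 1, 2, ...,
    compute the candidate w^i;
    if i = 0 or ‖g_red(x)‖ > τ_i, accept x = w^i; end;
end;
```

**8.2 Theorem.** *On either class, with arbitrary boxes, Algorithm 8.1 has the following properties.*

*(i) If $s\ge0$ and $\tau_i=B(i+1)^s2^{-i/p}$, then*

$$N(\varepsilon)=O\big((\lambda^s/\varepsilon)^p\big),\qquad Z(\varepsilon)\le\Big(\frac2{1+2s}+o(1)\Big)\frac\lambda{\log\lambda}.$$

*(ii) If $q>1$ and $\tau_i=B2^{-i/(pq)}$, then*

$$N(\varepsilon)=O(\varepsilon^{-pq}),\qquad Z(\varepsilon)\le\frac{\log\lambda}{\log q}+O(1).$$

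*Proof.* Put $\eta_i:=2^{i/p}\|g_{\rm red}(w^i)\|/B$, so that $\sum\eta_i^2\le1$ by (23). In particular $w^i$ is $\tau_i$-stationary, and hence so is the iterate held after stage $i$.

Let $I$ be the first index with $\tau_I\le\varepsilon$. Then $N(\varepsilon)\le A2^I$, and $I=O(\lambda)$ in both cases. Let $0=i_0<i_1<\dots<i_M\le I$ be the stages up to $I$ in which a candidate is accepted. There are at most $M+1$ activity changes to count, and we may assume $M\ge1$. The acceptance rule gives

$$B\,\eta_{i_{j-1}}2^{-i_{j-1}/p}>\tau_{i_j}\quad\text{for }j=1,\ldots,M. \tag{24}$$

(i) From $\tau_{I-1}>\varepsilon$ we get $2^{I/p}=O(\lambda^s/\varepsilon)$, which proves the bound on $N$. Multiply the inequalities (24) and use $i_j\ge j$. Together with the inequality between the geometric and arithmetic means, this gives

$$(M!)^s\,2^{-i_M/p}<\prod_{j=0}^{M-1}\eta_{i_j}\le\Big(\frac1M\sum_{j=0}^{M-1}\eta_{i_j}^2\Big)^{M/2}\le M^{-M/2}.$$

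Taking logarithms and using $\log M!\ge M\log M-M$, we find

$$\big(s+\tfrac12\big)M\log M-sM\le\lambda+O(\log\lambda),$$

uniformly over the class. This implies the bound on $Z$.

(ii) Here $2^I=O(\varepsilon^{-pq})$. Since $\eta_i\le1$, (24) gives $i_j>q\,i_{j-1}$. As $i_1\ge1$, we conclude that $q^{M-1}\le I=O(\lambda)$. □

Thus Theorem 6.1 is sharp in both parts. In the nonconvex class, the iterates form a subsequence of the gradient projection sequence, so the bounds are attained with nonincreasing function values.

## 9 Boundedly many visits to a face

Theorem 6.1(ii) shows that, on the nonconvex class, no method of polynomial complexity has a uniform bound on the number of visits to a face. On the convex class it leaves the order $1/\varepsilon$ open. We now determine what a given number of visits is worth there.

**9.1 Theorem.** *Let $V$ be a positive integer. If a method visits no face more than $V$ times on any problem of the convex class, then*

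$$\liminf_{\varepsilon\to0}\varepsilon N(\varepsilon)\ge\frac1{8\sqrt{2V+1}}.$$

*Proof.* Suppose not, and put $J:=2V+1$ and $r_j:=J^{-1/2}$. Then there are arbitrarily small $\varepsilon$ with $\varepsilon N(\varepsilon)\le r_j/8$. Among them we can successively choose $\varepsilon_1,\ldots,\varepsilon_J$ such that (5) holds with $k_j=N(\varepsilon_j)$. Theorem 4.1 and Proposition 3.1 give a problem on which the face $t=0$ is visited at least $V+1$ times, a contradiction. □

To attain this order, we try to reach each accuracy within the current face and leave the face only when the attempt fails.

In this section we use different candidates, whose distance from $x^0$ is easy to control. Following an idea of Nesterov [18], take $2^i$ gradient projection steps from $a^i$, and let $w^i$ be a result with the least reduced gradient norm. Proposition 7.1 and (20) give

$$\|g_{\rm red}(w^i)\|\le6\cdot8^{-i/2},\qquad e(w^i)\le\tfrac92\,4^{-i},\qquad\|w^i-x^0\|\le2. \tag{25}$$

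**9.2 Algorithm. Limited visits (LV)**

**Purpose:** Solves a problem of the convex class, visiting each face at most $V$ times
**Input:** $x^0$ (starting point)
**Parameters:** an integer $V\ge1$, and $\tau_i:=7\cdot8^{-i/2}+16\cdot2^{-i}/\sqrt V$

```
x = x^0;
for i = 0, 1, 2, ...,
    F = face of x;  X = closure of F;
    compute a_X^i;
    choose z in F with ‖z − a_X^i‖ ≤ 8^(−i/2);
    if ‖g_red(z)‖ ≤ τ_i, accept x = z;
    else compute w^i and accept x = w^i;
    end;
end;
```

**9.3 Theorem.** *On every problem of the convex class, Algorithm 9.2 visits no face more than $V$ times. There is an absolute constant $C$ such that*

$$N(\varepsilon)\le C\Big(\frac1{\varepsilon\sqrt V}+\varepsilon^{-2/3}\Big)\quad\text{for }0<\varepsilon\le1.$$

*Proof.* By (25), the iterate held after stage $i$ is $\tau_i$-stationary. The stages up to $i$ cost $O(2^i)$ evaluations, with an absolute constant. Since $\tau_i\le\varepsilon$ as soon as

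$$2^i\ge\max\big(32/(\varepsilon\sqrt V),\ (14/\varepsilon)^{2/3}\big),$$

the complexity bound follows.

Suppose that a face $F$, with closure $X$, is visited more than $V$ times. Its $(V+1)$st visit begins with a candidate $w^m\in F$. Before that, $F$ was left in $V$ different stages $i<m$. In each of them a point $z\in F$ was rejected. Since $z$ and $w^m$ lie in the same face, (2), (3), and (25) give

$$\begin{aligned}\tau_i<\|g_{\rm red}(z)\|&\le\|g_{\rm red}(w^m)\|+\|g(z)-g(a_X^i)\|+\|g(a_X^i)-g(w^m)\|\\&\le7\cdot8^{-i/2}+\sqrt{2e(a_X^i)}+\sqrt{2e(w^m)}.\end{aligned}$$

Inserting the definition of $\tau_i$ and squaring, we obtain

$$\frac{64}V<4^i\big(e(a_X^i)+e(w^m)\big).$$

We sum over the $V$ stages and apply (19) with $x=w^m$, followed by (25). This gives

$$64<\sum_{i=0}^{m-1}4^ie(a_X^i)+\frac{4^m}3\,e(w^m)\le18+\frac{81}2+\frac32=60,$$

a contradiction. □

Hence the least possible value of $\limsup_{\varepsilon\to0}\varepsilon N(\varepsilon)$ under a limit of $V$ visits has the exact order $V^{-1/2}$. For $V=1$ and a single bound, Algorithm 9.2 makes at most one activity change. For problems with a single bound, the restriction $q<2$ in Theorem 6.1(ii) is therefore necessary.

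Our lower bounds use determinism in Proposition 3.1, and they need a dimension that grows as $\varepsilon\to0$. We have not determined the corresponding counts for randomized methods or in fixed dimension.
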